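# UNDATED DONORS DETERMINE THE CLOCK: SHARP IDENTIFIABILITY OF TIME FROM GROUPED SINGLE-CELL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cross-sectional cohort provides many cells from each donor, but rarely the time each donor has spent in a developmental or disease process. The donors can often be ordered. Their spacing is usually regarded as arbitrary unless it is fixed by dates, phenotype proxies, or an assumed time distribution. We show that none of these is needed when cells evolve autonomously at constant, unknown rates. For finitely many hidden cell states, with unknown transitions, growth, and count laws, donor time is identifiable up to an affine map unless the donors' count distributions trace an algebraic or reflection-symmetric curve. Every algebraic curve admits a different clock. We then determine how many donors are needed. For a generic model with $K\ge5$ states, $K+4$ undated donors identify their times globally, and $K+3$ do not identify them even locally. With annotated states, the same cohort separates conversion from growth and determines the direction of time. Finally, we prove clock identifiability for nonresonant diffusions observed through an unknown kernel.

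## 1 INTRODUCTION

Many tissues can be sampled only once. A postmortem brain study contains thousands of cells per donor, but no donor is followed over time and the onset of disease is unobserved. Such a cohort gives unlabeled points on a curve of probability distributions. Recovering the curve orders the donors, which is the task of pseudotime. An ordering cannot say whether one phase of a disease lasts twice as long as another.

The scPACE model (Anonymous, 2027) places donors on a numerical scale. Its identifiability theorem assumes a Gaussian donor prior, observed cell types, and donor and cell phenotypes that are affine in the latent states with known Gaussian noise. Its authors ask whether the phenotype links could be made nonlinear. A more basic question is whether the cells themselves determine the scale. Three difficulties arise. First, recruitment is selective, so the density of donors along the curve does not measure speed. Second, sequencing reports proportions, which confound growth with conversion between states. Third, the states are seen through an unknown observation model.

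Here, we start from a reading of scPACE as a dynamical system. Its composition $\operatorname{softmax}(\boldsymbol\alpha+t\boldsymbol\beta)$ is what results when type $k$ grows at the constant rate $\beta_k$. Its donor-to-cell bridge is what results when every cell drifts at unit speed. Both are instances of *cell autonomy*: what a cell does next depends only on its present state. We keep this principle and drop the prior, the proxies, and the labels.

We prove three results. Theorem 1 characterizes the finite-state models whose clock is identifiable against competitors with any number of states. Theorem 2, the main result, gives the exact number of donors needed. Theorem 3 treats a continuum of cell states.

## 2 RELATED WORK

**Identifiability results for population dynamics assume dated snapshots.** Weinreb et al. (2018) describe the ambiguities of a stationary population. Lavenant et al. (2024) identify gradient drifts from time-indexed marginals, and Guan et al. (2026) also identify the diffusivity. Recent work goes beyond gradient drifts (Nguyen & Malysheva, 2026; arXiv:2612.19814). Finite sampling results are known for differential equations observed at known times (Sontag, 2002; Wang et al., 2022), and for exponential sums with unknown gains at known positions (Eldar et al., 2017). Theorem 2 allows times, gains, and exponents to be unknown together.

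**Guarantees for undated samples concern their order.** Warren et al. (2025) consistently recover a curve of distributions up to monotone reparameterization. Kafri et al. (2013) and Zeng et al. (2023) obtain a time scale from a known sampling distribution. Other methods fit latent times together with linear dynamics (Huang & Schneider, 2009; Bergen et al., 2020; arXiv:2612.49838), so the idea of doing so is not new. To our knowledge, the characterization and the cohort threshold proved here are new.

**Classical geometry supplies the tools.** Orbits of one-parameter projective groups are the W-curves of Klein & Lie (1871). When both models observe their states directly, uniqueness of the clock belongs to that theory. For hidden states and finite cohorts we use the theorem of Ax (1971), applied to overdetermined equations in the manner of Zilber (2002). Lemma 3 uses the critical-point equations of hyperplane arrangements (Varchenko, 1995), in an incidence argument resembling likelihood duality (Draisma & Rodriguez, 2014).

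## 3 METHOD

### 3.1 PROBLEM FORMULATION

Donor $d$ has an unobserved time $t_d>0$. Its cells are independent draws from a law $P_{t_d}$ on a countable set $\mathcal X$, such as the set of count vectors. Time may include a donor-specific speed, provided that this multiplies all rates. With arbitrarily many cells, $P_{t_d}$ is observable. We ask what these laws reveal about the $t_d$.

### 3.2 CELL-AUTONOMOUS GENERATIVE MODELS

A *finite-state model* is a triple $(A,v,Q)$. For $j\ne k$, the entry $A_{jk}\ge0$ is the rate at which a cell in state $k$ yields cells in state $j$. The diagonal of $A\in\mathbb R^{K\times K}$ is unrestricted, and the column sums are net growth rates. The probability vector $v$ is the initial composition, and $Q=(Q_1,\dots,Q_K)$ lists the count laws of the states. Writing $|M|$ for total mass,

$$
M(t)=Qe^{tA}v,\qquad P_t=M(t)/|M(t)|. \tag{1}
$$

Diagonal $A$ gives the composition model of scPACE. We call $v$ *cyclic* if $v,Av,\dots,A^{K-1}v$ span $\mathbb R^K$.

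The functions $t\mapsto P_t(x)$ extend meromorphically to $\mathbb C$, and identities between them refer to these extensions. The model is *algebraic* if every two of them satisfy a nonzero polynomial equation. Otherwise it is *transcendental*.

### 3.3 OBSERVATIONAL EQUIVALENCE AND GAUGES

At the population level, donor time is a random variable $T$ with unknown law. Two models are *observationally equivalent* if they give the same law to a group of $N$ cells for every $N$. By the law of large numbers, this means that $P_T$ and $\widetilde P_{\widetilde T}$ have the same distribution.

The substitution

$$
t\mapsto at+b,\qquad A\mapsto (A+\kappa I)/a,\qquad v\mapsto e^{-bA/a}v
$$

leaves every donor's law unchanged, after normalizing $v$. The unit and origin of time, and a growth rate shared by all states, are therefore gauges. The quantities to be recovered are the ratios $(t_d-t_1)/(t_2-t_1)$.

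## 4 RESULTS

### 4.1 Finite state spaces: when the clock is identifiable

**Theorem 1** (Clock identifiability). *Consider a finite-state model.*

*(a) Suppose it is transcendental and the law of $T$ has no atoms. For every observationally equivalent finite-state model, with any number of states, there are real $a\neq0$ and $b$ such that*

$$
\widetilde P_{at+b}=P_t\quad\text{for all }t. \tag{2}
$$

*Unless $P_{c-t}\equiv P_t$ for some $c$, every coupling with $\widetilde P_{\widetilde T}=P_T$ satisfies $\widetilde T=aT+b$ almost surely.*

*(b) Suppose it is algebraic. Then every $t_0>0$ has a neighborhood on which $P_t=\widetilde P_{h(t)}$ for some finite-state model and some analytic, non-affine $h$.*

Transcendence is the usual case. If the eigenvalue gaps $\lambda_j-\lambda_1$, $j\ge2$, are linearly independent over $\mathbb Q$, the functions $e^{(\lambda_j-\lambda_1)t}$ are algebraically independent. The model is then transcendental unless its curve lies on a line. Three observed categories can thus suffice for any number of hidden states.

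When $T$ is recovered from the cells, the conditional law of any donor phenotype given $T$ is identified as well. Within this family, phenotype links and their noise may therefore be arbitrary.

### 4.2 Finite cohorts: the exact number of donors

**Theorem 2** (Donor threshold). *Let $K\ge3$ and let $Q_1,\dots,Q_K$ be linearly independent. The following hold for Lebesgue-almost every $(A,v,t_1,\dots,t_D)$.*

*(a) Let $D\ge\max\{9,K+4\}$. If a model with at most $K$ states satisfies $\widetilde P_{\tilde t_d}=P_{t_d}$ for all $d$, then there are $a\ne0$ and $b$ such that $\tilde t_d=at_d+b$ for all $d$ and Eq. (2) holds.*

*(b) Let $3\le D\le\max\{7,K+3\}$. Then there are arbitrarily close parameters, with the same $Q$ and the same donor laws, whose times are not an affine image of $(t_d)$.*

For $K\ge5$ the threshold is exactly $K+4$. The competitor in (a) has unknown count laws and need not be generic. Part (a) also holds almost everywhere within any prescribed set of allowed transitions, such as a lineage tree.

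Losing the dates costs little. With known dates and annotated states, there are $(K-1)(K+2)$ free parameters and each donor supplies $K-1$ numbers, so $K+2$ donors are already necessary. Two further donors replace all the dates.

**Corollary 1** (Cell-level mechanism). *Suppose Eq. (2) holds for two $K$-state models, the $Q_k$ are linearly independent, and $v$ is cyclic.*

*(a) If $\widetilde Q=Q$, as when states are annotated, then $a\widetilde A=A+\kappa I$ for some $\kappa$. If any transition rate is positive, then $a>0$.*

*(b) If $A$ and $\widetilde A$ are diagonal, then the $\widetilde Q_k$ are a permutation of the $Q_k$.*

Part (a) distinguishes selective death from conversion and removes the sign ambiguity. Part (b) recovers the expression profiles of the cell types without labels or marker genes.

### 4.3 Continuous states: diffusions through an unknown kernel

Let the cell state diffuse on a bounded smooth domain, with population density

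$$
\partial_t\rho=\nabla\cdot\{\sigma(\nabla\rho+\rho\nabla U)\}+g\rho
$$

and reflecting or absorbing boundary. The smooth diffusivity $\sigma>0$, smooth landscape $U$, and bounded growth rate $g$ are unknown, as is the kernel from states to counts. The operator is self-adjoint in $L^2(e^U)$. For square-integrable initial data, the eigenfunction expansion and Weyl's law give

$$
M(t)=\sum_{j\ge0}c_je^{-\lambda_jt},\qquad \sum_j\|c_j\|_1e^{-\lambda_jt}<\infty\quad(t>0), \tag{3}
$$

where $c_j\in\ell^1(\mathcal X)$, and the sequence $\lambda_0<\lambda_1<\cdots$ is finite or tends to infinity.

We call any curve of laws $P_t=M(t)/|M(t)|$ of this form a *spectral model*. It is *nonresonant* if the gaps $\lambda_j-\lambda_0$, $j\ge1$, are linearly independent over $\mathbb Q$. For constant diffusivity and absorbing boundary, this holds for a residual set of bounded $g$ (Mason & Sigalotti, 2010).

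**Theorem 3** (Continuous states). *Let $P$ and $\widetilde P$ be nonresonant spectral models, each one-to-one on $(0,\infty)$, and suppose that $P$ does not lie on a line. If $P_t=\widetilde P_{h(t)}$ on an uncountable set on which $h$ is increasing, then $h$ is affine on that set.*

Two such models that agree on the order of the donors therefore agree on their spacing. Any phenotype whose mean strictly increases with time supplies that order.

## 5 DISCUSSION AND CONCLUSION

Cell autonomy makes the unnormalized population obey a linear equation, and a generic curve can solve such an equation in only one clock. Pseudotime then determines time up to its unit and origin, and a cohort of size $K+4$ is enough. Two dated donors fix the remaining constants.

**Limitations.** Donors are assumed to share their dynamics and initial state. Interactions between cells and donor-specific batch effects are excluded. The results use arbitrarily many cells per donor. Appendix B.6 gives an $N^{-1/2}$ rate, but its constant may be large and we give no efficient algorithm. The case $D=8$ with $K\in\{3,4\}$ is left open. Theorem 3 requires nonresonance of both models, and it does not cover the Gaussian bridge of scPACE, whose generator has continuous spectrum.

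# A IDENTIFIABILITY OF THE DONOR CLOCK

## A.1 A TWO-CLOCK LEMMA

All three theorems use the following result.

**Ax's theorem** (Ax, 1971, Theorem 3). *Let a field carry derivations $\partial_k$ whose common constants are $\mathbb C$. Let $u_1,\dots,u_s$ be linearly independent over $\mathbb Q$ modulo $\mathbb C$, and let $y_i\ne0$ satisfy $\partial_ky_i=y_i\partial_ku_i$. Then*

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(u_1,\dots,u_s,y_1,\dots,y_s)\ge s+\operatorname{rank}(\partial_ku_i).
$$

We write $e^{u_i}$ for such a $y_i$.

**Lemma 1** (Two clocks). *Let $t,\tilde t$ be nonconstant elements of a differential field with constants $\mathbb C$. Let $E$ be generated over $\mathbb C$ by $t$ and finitely many $e^{\lambda_jt}$, and $\widetilde E$ by $\tilde t$ and finitely many $e^{\tilde\lambda_j\tilde t}$. If $E\cap\widetilde E$ contains two algebraically independent elements, then $\tilde t=at+b$ with $a,b\in\mathbb C$.*

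*Proof.* Let $r,\tilde r$ be the ranks over $\mathbb Q$ of the two sets of exponents. The fields have transcendence degrees at most $r+1$ and $\tilde r+1$. They share two independent elements, so their compositum has transcendence degree at most $r+\tilde r$.

Choose a $\mathbb Q$-basis from each set of exponents. If $\tilde t$ is not affine in $t$, the corresponding $r+\tilde r$ elements $\lambda_jt,\tilde\lambda_j\tilde t$ are independent over $\mathbb Q$ modulo $\mathbb C$. Ax's theorem then gives transcendence degree at least $r+\tilde r+1$, a contradiction. □

## A.2 ANALYTIC BRANCHES

**Lemma 2.** *Let $P,\widetilde P$ have real-analytic coordinates on $(0,\infty)$, with $P$ nonconstant. Outside a countable set of $t$, every solution of $P_t=\widetilde P_{\tilde t}$ lies on the graph of an analytic $h$ satisfying $P=\widetilde P\circ h$ near $t$.*

*Proof.* Let $f$ be a nonconstant coordinate of $P$, and $\tilde f$ the same coordinate of $\widetilde P$. The function $\tilde f$ has countably many critical values. Discard the countably many $t$ at which $f$ takes one of them. Cover the regular points of $\tilde f$ by countably many open intervals $J$ on which it has an analytic inverse, and put $h_J=(\tilde f|_J)^{-1}\circ f$. On each component of the domain of $h_J$, the equation $P=\widetilde P\circ h_J$ holds either identically or on a countable set. Discard these countable sets as well. □

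## A.3 PROOF OF THEOREM 1

**Step 1: every branch is affine.** In (a), observational equivalence shows that $P_t=\widetilde P_{\tilde t}$ is solvable for almost every value $t$ of $T$, hence for uncountably many $t$. Let $h$ be a branch from Lemma 2. Apply Lemma 1 to $t$ and $h(t)$ in the field of meromorphic germs. Two algebraically independent coordinates of $P$ lie in both fields, so $h(t)=at+b$. Analytic continuation gives Eq. (2).

**Step 2: the branch is unique up to reflection.** Two different branches yield a nontrivial real symmetry $P_{\alpha t+\beta}=P_t$. If $|\alpha|\ne1$, orbits accumulate at the fixed point, and $P$ is constant.

Suppose $\alpha=1$, so that $\beta\ne0$. Write $M(t)=\sum_\lambda e^{\lambda t}M_\lambda(t)$ with polynomials $M_\lambda$. Let $k$ be their largest degree, attained at $\lambda_*$, and let $c_\lambda$ be the coefficient of $t^k$ in $M_\lambda$. For generic $t$, the vector $M(t+n\beta)$ is parallel to $M(t)$ for all integers $n$. Distinct sequences $n^l\zeta^n$ are linearly independent, so the coefficient of $n^ke^{\lambda_*\beta n}$ is also parallel to $M(t)$. That coefficient is

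$$
\beta^k\sum_{\lambda\in\lambda_*+(2\pi i/\beta)\mathbb Z}c_\lambda e^{\lambda t}\not\equiv0 .
$$

Thus $P_t$ is a rational function of $e^{2\pi it/\beta}$, contradicting transcendence. Only $\alpha=-1$ remains. If there is no such symmetry, Lemma 2 gives $\widetilde T=aT+b$ outside a countable set of values of $T$. This proves (a).

**Step 3: algebraic curves are rational.** Part (b) is trivial for constant $P$, so assume otherwise. Let $\beta_1,\dots,\beta_r$ be a $\mathbb Z$-basis of the group generated by the eigenvalues of $A$. The coordinates of $P$ generate a subfield of transcendence degree one in the purely transcendental field $\mathbb C(t,e^{\beta_1t},\dots,e^{\beta_rt})$. By the generalized Lüroth theorem, any such subfield has a single generator.

The Zariski closure of the curve therefore has genus zero. It has infinitely many real points, so it is rational over $\mathbb R$. Hence $P_t$ is a real rational function of a real meromorphic function $\xi(t)$. After a Möbius transformation, $\xi(t_0)=0$.

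**Step 4: a second clock.** Delete states that are never occupied, so that $e^{t_0A}v$ is strictly positive. Clearing denominators and lifting coefficients through $Q$ gives $P_t\propto Qw(\xi(t))$, where $w$ is an $\mathbb R^K$-valued polynomial with $w(0)=e^{t_0A}v$. Let $q$ be its degree, and expand

$$
(1+z)^q\,w\!\left(\varepsilon\frac{z-1}{z+1}\right)=\sum_{j=0}^qb_jz^j .
$$

As $\varepsilon\downarrow0$, $b_j\to\binom qjw(0)$. All $b_j$ are therefore strictly positive for small $\varepsilon$. Take $\widetilde A=\operatorname{diag}(0,\dots,q)$, $\tilde v_j\propto e^{-j}|b_j|$, and $\widetilde Q_j=Qb_j/|b_j|$. Near $t_0$ we obtain

$$
P_t=\widetilde P_{h(t)},\qquad h(t)=1+\log\frac{\varepsilon+\xi(t)}{\varepsilon-\xi(t)}>0 .
$$

If $h$ is affine, then $\xi(t)=\varepsilon\tanh\{a(t-t_0)\}$ for some $a\neq 0$. This holds for at most one $\varepsilon>0$. □

## A.4 PROOF OF COROLLARY 1

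Equation (2) gives $\widetilde M(at+b)=\gamma(t)M(t)$ for a scalar function $\gamma$. The coordinates of $M$ span the full solution space of a constant-coefficient equation of order $K$. By dimension, the same is true of $\widetilde M(at+b)$. The Wronskian of such a space is an exponential, and multiplying the space by $\gamma$ multiplies its Wronskian by $\gamma^K$. Hence $\gamma(t)=Ce^{\kappa t}$.

In (a), cancel $Q$ and differentiate to get $a\widetilde Ae^{tA}v=(A+\kappa I)e^{tA}v$. These vectors $e^{tA}v$ span $\mathbb R^K$, so $a\widetilde A=A+\kappa I$. A positive off-diagonal entry forces $a>0$. In (b), compare the coefficients of the $K$ distinct exponentials. □

# B THE DONOR THRESHOLD

## B.1 CONFIGURATIONS AND NOTATION

Up to a projective transformation, the donor laws are the rows of the matrix $(e^{t_d\lambda_j})$. We must recover the rank-one matrix $(t_d\lambda_j)$ from this configuration of points. We work over $\mathbb C$, and *generic* means on a dense Zariski-open set. Symbols are local to this appendix.

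Let $V=(\mathbb C^D/\mathbb C\mathbf1)\otimes(\mathbb C^K/\mathbb C\mathbf1)$, the space of $D\times K$ matrices modulo additive row and column effects. Its dual $V^*$ consists of matrices with zero row and column sums. Let $\mathbb T$ be the torus of matrices with nonzero entries modulo row and column scalings. We take coordinates by normalizing the first row and column to $0$ in $V$ and to $1$ in $\mathbb T$. The entrywise exponential maps $V$ to $\mathbb T$ and identifies every tangent space of $\mathbb T$ with $V$.

Let $\Sigma\subset V$ be the smooth variety of nonzero tensors $u=t\otimes\lambda$. Its tangent space $\Sigma_u$ has annihilator

$$
\Sigma_u^\perp=t^\perp\otimes\lambda^\perp . \tag{4}
$$

Since $D,K\ge3$, this space determines $u$ up to scale. As $u$ ranges over any dense open set, these spaces span $V^*$.

Let $\mathbb T^\circ\subset\mathbb T$ be the set on which all $K\times K$ minors are nonzero. For $y\in\mathbb T^\circ$, send the first $K+1$ rows to the standard projective frame, and let $\chi(y)\in\mathbb C^c$ list the affine coordinates of the other rows. The map $\chi$ is a submersion and records the projective equivalence class of the rows. The dimensions are

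$$
m=\dim V=(D-1)(K-1),\qquad n=\dim\Sigma=D+K-3,\qquad c=(K-1)(D-K-1).
$$

The inequality $c>n$ is equivalent to $D(K-2)>K^2+K-4$, and hence to $D\ge\max\{9,K+4\}$.

Write $L_y:V\to\mathbb C^c$ for the derivative of $\chi$. Its kernel consists of the entrywise quotients $(yB)/y$ with $B\in\mathbb C^{K\times K}$. Thus $z\in V^*$ annihilates $\ker L_y$ exactly when

$$
\sum_d z_{dj}\,\frac{y_{d\cdot}}{y_{dj}}=0\qquad(j=1,\dots,K), \tag{5}
$$

where $y_{d\cdot}$ is row $d$. Put $N(u,y)=(\Sigma_u+\ker L_y)^\perp$.

The $m$ coordinates $(t_d-t_1)(\lambda_j-\lambda_1)$ are linearly independent modulo constants. Ax's theorem therefore gives

$$
\{(u,e^u):u\in O\}\text{ is Zariski dense in }\Sigma\times\mathbb T \tag{6}
$$

for every nonempty open $O\subset\Sigma$ in the usual topology.

## B.2 A TANGENT-SPACE LEMMA

**Lemma 3.** *Suppose $c>n$.*

*(a) For generic $(u,y)\in\Sigma\times\mathbb T^\circ$, the map $L_y$ is injective on $\Sigma_u$.*

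*(b) For generic $u$, the spaces $N(u,y)$ span $\Sigma_u^\perp$ as $y$ ranges over any dense Zariski-open subset of $\mathbb T^\circ$.*

*Proof.* We have

$$
\dim N(u,y)=c-n+\dim(\Sigma_u\cap\ker L_y)\ge1. \tag{7}
$$

Let $e$ be the minimum of this dimension. Over the open set where it is attained, the spaces $N(u,y)$ form an irreducible vector bundle $\mathcal N$ of dimension $n+m+e$. This bundle is invariant under column permutations. If one column of $z$ vanished throughout $\mathcal N$, all would, contradicting $e\ge1$. So every column of $z$ is nonzero on a dense open subset $\mathcal N^\circ$.

We claim that the map $(u,y,z)\mapsto(u,z,\chi(y))$ has finite fibers on $\mathcal N^\circ$. Fix vectors $p_1,\dots,p_D\in\mathbb C^K$ representing $\chi(y)$. Any $K$ of them are independent. Up to row scaling, $y_{dj}=\ell_j(p_d)$ for a basis of linear forms $\ell_j$. By Eq. (5), the point $[\ell_j]\in\mathbb P^{K-1}$ solves

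$$
\sum_{d\in I}z_{dj}\frac{p_d}{\ell(p_d)}=0,\qquad I=\{d:z_{dj}\ne0\}\neq\varnothing. \tag{8}
$$

The solutions form an algebraic subset of the affine variety $\{[\ell]:\ell(p_d)\ne0\text{ for }d\in I\}$. At a boundary point of this variety, between one and $K-1$ denominators vanish. The corresponding $p_d$ are independent, so the norm of the sum in Eq. (8) tends to infinity there, with $\ell$ normalized to unit length. Solutions cannot approach the boundary. They form a compact affine algebraic set, which is finite. This proves the claim.

The target $\{(u,z):z\in\Sigma_u^\perp\}\times\mathbb C^c$ is irreducible of dimension $m+c$. Hence $e\le c-n$, and Eq. (7) proves (a).

Source and target now have equal dimension, so the map is dominant. For generic $u$, the part of $\mathcal N$ over $u$ therefore has dense image in $\Sigma_u^\perp$. That part is irreducible, so restricting $y$ to a dense open set preserves density. This proves (b). □

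## B.3 RIGIDITY OF THE CONFIGURATION

**Proposition 1.** *Suppose $c>n$. Let $u,\tilde u$ be local biholomorphisms from an $n$-dimensional polydisc into $\Sigma$, with exponentials in $\mathbb T^\circ$, such that $\chi(e^u)=\chi(e^{\tilde u})$. Then $\tilde u$ is a column permutation of $u$ at every point.*

*Proof.* **Step 1: separating the exponents from their exponentials.** Let $\mathcal A\subset\Sigma^2$ be the Zariski closure of the image of $(u,\tilde u)$. Let $\mathcal B\subset(\mathbb T^\circ)^2$ be that of $(e^u,e^{\tilde u})$. Both are irreducible and, by Eq. (6), dominate each of their factors. The identity $\chi(y)=\chi(\tilde y)$ holds on $\mathcal B$, so $\dim\mathcal B\le2m-c$.

Consider the integer linear forms that are constant on $\mathcal A$. Let $S\subset V^2$ be their common kernel and $s=\dim S$. The corresponding monomials are constant on $\mathcal B$, so all tangent spaces of $\mathcal A$ and $\mathcal B$ lie in $S$. The coordinates of $(u,\tilde u)$ have rank $s$ over $\mathbb Q$ modulo constants. Ax's theorem gives

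$$
\dim\mathcal A+\dim\mathcal B\ge s+n. \tag{9}
$$

Now take a generic point $((u,\tilde u),(y,\tilde y))$ of the product $\mathcal A\times\mathcal B$. Here $y$ is no longer required to equal $e^u$. By Eq. (9), the two tangent spaces meet in a space $W$ of dimension at least $n$. Every $(w,\tilde w)\in W$ satisfies

$$
w\in\Sigma_u,\qquad\tilde w\in\Sigma_{\tilde u},\qquad L_yw=L_{\tilde y}\tilde w. \tag{10}
$$

By Lemma 3(a), $w=0$ if and only if $\tilde w=0$. Thus $W$ projects isomorphically onto both $\Sigma_u$ and $\Sigma_{\tilde u}$, and

$$
L_y\Sigma_u=L_{\tilde y}\Sigma_{\tilde u}. \tag{11}
$$

Choose a dense open $\mathcal A_0\subset\mathcal A$ at each point of which these conclusions hold for generic $(y,\tilde y)\in\mathcal B$, and Lemma 3(b) applies to $u$ and $\tilde u$.

**Step 2: $\dim\mathcal A=n$.** Let $(u,\tilde u_1)$ and $(u,\tilde u_2)$ belong to $\mathcal A_0$. Equation (11) gives $N(\tilde u_1,\tilde y)=N(\tilde u_2,\tilde y)$ for generic $\tilde y$. By Lemma 3(b) and Eq. (4), $\tilde u_1$ and $\tilde u_2$ are proportional. Hence $\dim\mathcal A\le n+1$.

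Suppose equality holds. Then the fibers over $u$ fill out these lines, so $\mathcal A$ is invariant under scaling $\tilde u$ alone. If a linear form $\ell(u)+\tilde\ell(\tilde u)$ is constant on $\mathcal A$, then $\tilde\ell$ vanishes on $\Sigma$. Thus $\tilde\ell=0$, and then $\ell=0$. It follows that $s=2m$. Equation (9) becomes $n+1+2m-c\ge2m+n$, which is impossible because $c>1$.

**Step 3: the correspondence is linear.** By Step 2, $W$ is the whole tangent space of $\mathcal A$. Let $\Lambda$ be the span of these tangent spaces over $\mathcal A_0$. Finitely many of them span it, so $L_yw=L_{\tilde y}\tilde w$ holds on all of $\Lambda$ for generic $(y,\tilde y)\in\mathcal B$.

If $(0,\tilde w)\in\Lambda$, then $\tilde w\in\ker L_{\tilde y}$ for generic $\tilde y$. By Lemma 3(b), $\tilde w$ is annihilated by $\Sigma_u^\perp$ for generic $u$, so $\tilde w=0$. The same holds with the factors exchanged. Both projections of $\Lambda$ are onto $V$, since the spaces $\Sigma_u$ span $V$. Hence $\Lambda$ is the graph of an invertible linear map $G$.

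The irreducible variety $\mathcal A$ lies in a translate of $\Lambda$, so $\tilde u=Gu+g$. This affine map preserves the cone $\Sigma\cup\{0\}$, whose only singular point is $0$. Therefore $g=0$. An invertible linear map preserving rank-one tensors has the form $G_1\otimes G_2$ when the two factors have different dimensions (Marcus & Moyls, 1959). So we may write $\tilde t=G_1t$ and $\tilde\lambda=G_2\lambda$.

**Step 4: times.** Take distinct rows $i,j,k,l$ and a set $I$ of $K-2$ other rows. The ratio of minors $\Delta_{Iij}\Delta_{Ikl}/(\Delta_{Iik}\Delta_{Ijl})$ depends only on $\chi$. By analytic continuation, it agrees for $e^{t\otimes\lambda}$ and $e^{G_1t\otimes G_2\lambda}$ as a meromorphic function of $(t,\lambda)$.

Replace $\lambda$ by $\varepsilon\lambda$ and let $\varepsilon\to0$. The leading term of each minor is a fixed constant times $\varepsilon^{K(K-1)/2}$ times the Vandermonde determinants of its times and its exponents. Hence

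$$
\frac{(\tilde t_i-\tilde t_j)(\tilde t_k-\tilde t_l)}{(\tilde t_i-\tilde t_k)(\tilde t_j-\tilde t_l)}
=\frac{(t_i-t_j)(t_k-t_l)}{(t_i-t_k)(t_j-t_l)} .
$$

By unique factorization, the linear form $\tilde t_i-\tilde t_j$ is proportional to $t_i-t_j$ or to $t_k-t_l$. Changing $\{k,l\}$ excludes the second case. The identity $(t_i-t_j)+(t_j-t_k)=t_i-t_k$ makes all the proportionality constants equal. So $G_1$ is scalar, and we absorb it into $G_2$.

**Step 5: exponents.** Now $\tilde t=t$. Fix $\lambda$ and $t_1,\dots,t_{D-1}$, and vary $t_D=\tau$. The projective map between the two configurations is fixed by their first $K+1$ points. Consequently

$$
\operatorname{span}_j\{e^{\tilde\lambda_j\tau}\}=\gamma(\tau)\operatorname{span}_j\{e^{\lambda_j\tau}\}
$$

for a scalar function $\gamma$. The Wronskian argument of Appendix A.4 gives $\gamma=Ce^{\kappa\tau}$. Thus $\tilde\lambda$ is a permutation of $\lambda+\kappa\mathbf 1$. □

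## B.4 PROOF OF THEOREM 2(a)

**Step 1: fixing the gauges.** Let

$$
\mathcal P=\Big\{(t,\lambda):t_1=0,\ t_2=1,\ \sum_j\lambda_j=0\Big\}\cong\mathbb C^n .
$$

Let $f=(f_1,\dots,f_K)$ be the basis of solutions of $\prod_j(\partial-\lambda_j)f=0$ with standard initial conditions. It is entire in $\lambda$, including at repeated exponents. Let $\mathcal P^\circ$ be the connected open set on which all maximal minors of $(f_j(t_d))$ are nonzero. Let $\Phi:\mathcal P^\circ\to\mathbb C^c$ record the configuration of its rows.

For distinct exponents, $\Phi=\chi(e^{t\otimes\lambda})$, and $(t,\lambda)$ are local coordinates on $\Sigma$. By Lemma 3(a) and Eq. (6), there is a proper analytic subset $\mathcal P_1$ outside which the exponents are distinct and $\Phi$ is an immersion.

**Step 2: generic fibers.** The analytic set $\{(p,\tilde p):\Phi(p)=\Phi(\tilde p)\}$ is a countable union of complex manifolds on each of which the projection to $p$ has constant rank. Let $\mathcal E$ be the union of $\mathcal P\setminus\mathcal P^\circ$, $\mathcal P_1$, and the projections of the pieces of rank less than $n$. It is contained in countably many complex submanifolds of dimension less than $n$.

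Suppose $p\notin\mathcal E$ and $\Phi(\tilde p)=\Phi(p)$. The pair lies in a piece of rank $n$, so it extends to a local holomorphic map $p\mapsto\tilde p$ preserving $\Phi$. Since $\Phi$ is an immersion at $p$, this map is a local biholomorphism. Proposition 1 applies on the dense open set where $\tilde\lambda$ has distinct entries. By continuity,

$$
\tilde t=t\quad\text{and}\quad\tilde\lambda\text{ is a permutation of }\lambda. \tag{12}
$$

**Step 3: real parameters.** The polynomial map from $A$ to its characteristic polynomial is a submersion almost everywhere, and the eigenvalues are almost everywhere distinct. This remains true under any prescribed pattern of off-diagonal zeros, as one sees by taking the diagonal entries far apart.

The normalized times and eigenvalues thus vary submersively, almost everywhere, in a real form of $\mathcal P$ determined by the conjugation pattern of the eigenvalues. A lower-dimensional complex submanifold meets a real form in a null set. So almost every model has $p\notin\mathcal E$. Almost every $v$ is also cyclic.

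**Step 4: comparison with a competitor.** After fixing the gauges, $M(t)=Cf(t)$ with $C$ injective. The donor laws are therefore in general position in a $K$-dimensional space. A competitor must have $K$ states and distinct times. After its own gauges are fixed, $\widetilde M=\widetilde C\tilde f$, where $\widetilde C$ is injective with the same image as $C$.

Hence $\tilde p\in\mathcal P^\circ$ and $\Phi(\tilde p)=\Phi(p)$. Equation (12) gives equal normalized times and $\tilde f=f$. The map $\widetilde C^{-1}C$ fixes $K+1$ projective points in general position, so it is scalar. Undoing the gauges proves (a). □

## B.5 PROOF OF THEOREM 2(b)

Take $D=\max\{7,K+3\}$. Let $F$ map $(A,v,t)$ to the $D$ compositions $e^{t_dA}v/|e^{t_dA}v|$. It is analytic on the connected interior of the parameter space. Near almost every point it has constant rank, and its fibers are manifolds of dimension at least

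$$
K^2+(K-1)+D-D(K-1)\ge4 .
$$

**Step 1: variations with fixed times.** Write $e^{tA}v=R(e^{\lambda_jt})_j$, where the columns of $R$ are the eigencomponents of $v$. Almost everywhere, $R$ is invertible and depends smoothly on $(A,v)$. Consider a tangent vector to the fiber with $\delta t=0$, $\delta R=RB$, and $\delta\lambda=\mu$. It satisfies

$$
(B+t_d\operatorname{diag}\mu)\,y_d\ \text{ is parallel to }\ y_d,\qquad y_d=(e^{\lambda_jt_d})_j. \tag{13}
$$

Regard the $y_d$ temporarily as free vectors. Take $y_1,\dots,y_K$ to be the standard basis, $y_{K+1}=y_{K+2}=\mathbf1$, and $t_{K+1}\ne t_{K+2}$. The first $K$ conditions make $B$ diagonal. The next two make both $B$ and $\operatorname{diag}\mu$ scalar.

Having only scalar solutions is a Zariski-open condition on $(t,y)$. It is invariant under affine changes of $t$ and under row and column scalings of $y$. By Eq. (6) and Step 3 of Appendix B.4, it holds at almost every actual parameter. Since $A=R\operatorname{diag}(\lambda)R^{-1}$ and $v=R\mathbf 1$ has unit mass, it follows that $\delta A\in\mathbb RI$ and $\delta v=0$.

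**Step 2: moving the times.** The variations $\delta t$ along the fiber therefore span at least three dimensions, whereas affine changes span two. So some ratio $(t_d-t_1)/(t_2-t_1)$ has nonzero derivative along the fiber. This is an analytic rank condition, and the donors are symmetric, so it holds almost everywhere for $d=3$. Moving along the fiber proves the claim for this $D$. Discarding donors other than the first three and applying Fubini's theorem proves it for smaller $D\ge3$. □

## B.6 ESTIMATION AT A FIXED COHORT SIZE

In the setting of Theorem 2(a), fix $K$ count events on which the $Q_k$ remain independent. Suppose that $p$ lies in a known compact subset of $\mathcal P^\circ$. With $N$ cells per donor, the configuration of the empirical frequencies is $\widehat\Phi=\Phi(p)+O_P(N^{-1/2})$.

Let $\hat p$ minimize $\|\Phi(\cdot)-\widehat\Phi\|$ over the compact set. By Eq. (12), the fiber through $p$ consists of finitely many permutations, and $\Phi$ is an immersion at each. Compactness then bounds the distance from $\hat p$ to this fiber by a constant times $\|\Phi(\hat p)-\Phi(p)\|$. All time ratios are therefore estimated with error $O_P(N^{-1/2})$.

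# C CONTINUOUS CELL STATES

We prove Theorem 3. The proof extends the comparison to late times and then reduces the two infinite spectra to finite ones.

Since $P$ does not lie on a line, three coordinates of $M$ are linearly independent. Gaussian elimination gives combinations

$$
M_i(t)=e^{-\nu_it}\{1+R_i(t)\},\qquad i=0,1,2, \tag{14}
$$

where $\nu_0<\nu_1<\nu_2$ belong to the spectrum and each $R_i$ is a series of decaying exponentials. Let $\widetilde M_i$ be the same combinations for the competitor. By nonresonance, $r=(\nu_2-\nu_0)/(\nu_1-\nu_0)$ is irrational.

**Step 1: continuation to infinity.** Apply Lemma 2 at a nonexceptional condensation point of the given set. By injectivity, the resulting analytic branch is strictly monotone and agrees with the given $h$ on that set, so it is increasing. Continue it as a continuous increasing solution on a maximal interval $[t_0,t_*)$. Call this solution $h$, and let $\tilde t_*$ be its limit at $t_*$.

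Suppose both endpoints are finite. Take a nonconstant coordinate of the curves and subtract its value at the endpoint. In the two models it becomes $\pm u^k$ and $\pm\tilde u^{\tilde k}$, where $u,\tilde u$ are local analytic coordinates that are positive before the endpoints. Along the graph of $h$ we then have $u=w^p$ and $\tilde u=w^q$, with $p,q$ coprime and $w>0$.

Equality of the curves extends analytically to small negative $w$. If $p$ were even, $q$ would be odd, and $\widetilde P$ would take the same value at $\tilde u=\pm w^q$. This contradicts injectivity. By symmetry, both $p$ and $q$ are odd. Then $h$ continues beyond $t_*$, contradicting maximality.

Suppose $t_*=\infty$ and $\tilde t_*<\infty$. The meromorphic functions $\widetilde M_i/\widetilde M_0$ vanish at $\tilde t_*$ to integer orders $k_i\ge1$, for $i=1,2$. Comparing logarithms with Eq. (14) gives $r=k_2/k_1$, a contradiction. Exchanging the models excludes the opposite case. Thus both endpoints are infinite.

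**Step 2: normalization.** Each $\widetilde M_i$ has a leading term $a_ie^{-\tilde\nu_i\tilde t}$. Since $M_i/M_0=(\widetilde M_i/\widetilde M_0)\circ h$, we have $\tilde\nu_0<\tilde\nu_1<\tilde\nu_2$, with the same gap ratio $r$.

Multiply the two series by scalar exponentials and make an increasing affine change of $\tilde t$. This arranges $\nu_0=0$, $\tilde\nu_i=\nu_i$, and $a_0=a_1=1$. Then $h(t)=t+o(1)$, and hence $a_2=1$. The competitor now also has the form (14), with remainders $\widetilde R_i$.

**Step 3: the two spectra generate the same monoid.** For each $\lambda_j\notin\{\nu_0,\nu_1,\nu_2\}$ occurring in Eq. (14), let $i(j)$ be the largest $i$ for which it occurs in $M_i$. Put $w_j=\lambda_j-\nu_{i(j)}>0$. Let $\Gamma$ be the additive monoid generated by

$$
\nu_1,\qquad\nu_2-\nu_1,\qquad\text{and the }w_j. \tag{15}
$$

These generators are independent over $\mathbb Q$. So $\Gamma$ is free, and they are exactly its irreducible elements. Only finitely many elements of $\Gamma$ lie below any bound. Every exponent in $R_i$ lies in $\Gamma$, because it is either $w_j+\nu_{i(j)}-\nu_i$ with $i\le i(j)$ or a positive difference of two $\nu$'s.

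Let $\mathcal R$ be the ring of formal series $\sum_{\gamma\in\Gamma}a_\gamma e^{-\gamma t}$. Asymptotic expansions in $\mathcal R$ are preserved by products, by exponentials and logarithms near $0$ and $1$, and by substitutions $t\mapsto t+\epsilon(t)$ where $\epsilon$ has an expansion without constant term. They are also preserved by inverting such a substitution: each iteration of $t\leftarrow s-\epsilon(t)$ improves the error by a factor $O(e^{-\gamma_0s})$, where $\gamma_0$ is the least positive element of $\Gamma$.

Define

$$
s=-\frac1{\nu_1}\log\frac{M_1}{M_0}=t+o(1),
$$

$$
\Psi=\log\frac{M_2}{M_0}-r\log\frac{M_1}{M_0}
=\log(1+R_2)-r\log(1+R_1)+(r-1)\log(1+R_0).
$$

The function $s$ is eventually strictly increasing. As a function of $s$, $\Psi$ depends only on the observed curve, so it is the same in both models. Its expansion has exponents in $\Gamma$.

Each $w_j$ occurs in this expansion. Since $w_j$ is irreducible, neither the nonlinear terms of the logarithms nor the substitution of $s$ for $t$ affects its coefficient. It occurs in $R_{i(j)}$ and in no other $R_i$, and the weights $1,-r,r-1$ are all nonzero.

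Thus $\Gamma$ is generated by $\nu_1$, $\nu_2-\nu_1$, and the exponents of $\Psi$. The competitor consequently has the same monoid, and so the same generators (15).

**Step 4: reduction to finite spectra.** Since $h=\tilde s^{-1}\circ s$, the difference $h(t)-t$ has an expansion $\eta\in\mathcal R$ without constant term. In $\mathcal R$ we have

$$
\frac{M_i(t)}{M_0(t)}=\frac{\widetilde M_i(t+\eta)}{\widetilde M_0(t+\eta)},\qquad i=1,2. \tag{16}
$$

Keep $\nu_1$, $\nu_2-\nu_1$, and finitely many other generators. Delete every monomial involving any remaining generator. Because $\Gamma$ is free, this is a ring homomorphism commuting with formal exponentiation. Let $\bar\eta$ be the image of $\eta$. By Step 3, each retained $w_j$ corresponds to one exponent in each model. So Eq. (16) now holds with $\bar\eta$ in place of $\eta$ and with *finite* exponential sums $M_i,\widetilde M_i$.

Work in the field of formal complex series $\sum a_\gamma e^{-\gamma t}$ with well-ordered real support, with $t$ adjoined. Its constants are $\mathbb C$, since no such series has derivative $1$. The two ratios in Eq. (16) have leading exponents $\nu_1$ and $\nu_2$. Their quotient is irrational, so distinct monomials in the ratios have distinct leading exponents. The ratios are therefore algebraically independent.

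Lemma 1 shows that $t+\bar\eta$ is affine in $t$, and hence $\bar\eta=0$. Every monomial survives some such deletion, so $\eta=0$.

**Step 5: return to convergent series.** By Eq. (16), all coefficients of $M_1(t)\widetilde M_0(t)-M_0(t)\widetilde M_1(t)$ vanish. This series converges absolutely for large $t$, so $s=\tilde s$ and $h(t)=t$ there. Undoing the normalization and continuing analytically gives $P_t=\widetilde P_{at+b}$, with $a>0$, whenever $t>0$ and $at+b>0$.

Finally, let $t$ belong to the original set, with its given value $h(t)>0$. If $at+b\le0$, then $t'=(h(t)-b)/a$ satisfies $t'>t$ and $P_{t'}=\widetilde P_{h(t)}=P_t$. This contradicts injectivity of $P$. Hence $at+b>0$, and injectivity of $\widetilde P$ gives $h(t)=at+b$. □
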